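\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Turing-Universal Learners for Data That Cannot Be Copied}
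\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Turing-universal learner of \citet{nakkiran} keeps up with every time-bounded learning algorithm by running all of them on one training set. This step copies the data. We ask whether a universal learner still exists when the samples are quantum states, so that the first algorithm to read the training set may destroy it.

We show that no-cloning costs time rather than samples. Given $K$ quantum learners that each consume $n$ samples, we match the expected loss of the best one to within $\eps$ using $n+\cO(\eps^{-2}\log K)$ samples, as many as classical holdout validation. The procedure makes $\tO(\sqrt{K/\eps})$ calls to the learners and their inverses, and this is optimal up to logarithms. As a result, Nakkiran's oracle inequality holds for quantum data with slowdown $\tO(n^{1/4})$, and black-box constructions need nearly this much. Power laws with exponent below $1/2$ can be matched, constant included, with polylogarithmic slowdown.
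\end{abstract}

\section{Introduction}

The learning curve $G(n)$ of an algorithm is the expected loss of the predictor it produces from $n$ independent samples. Adapting the universal search of \citet{levin}, \citet{nakkiran} gave a single algorithm whose curve $G^*$ satisfies the following, for every distribution and every competitor within a given time bound:
\begin{equation}\label{eq:intro}
G^*(n)\le G(0.99n)+\cO\Big(\sqrt{\tfrac{\log\log n}{n}}\Big)\qquad\text{for all large }n .
\end{equation}
The algorithm trains $\log n$ programs on the same $0.99n$ samples and compares them on the rest.

Nakkiran sets quantum methods aside. If only the computer is quantum, his construction goes through. If the \emph{data} are quantum, it does not, because an unknown state cannot be handed to $\log n$ programs. One could give each program its own share of the samples. This preserves the exponent of a power law, but it loses the constant, and it loses \eqref{eq:intro}. One could also run a program, check its predictor, and then run it backwards. But the check itself damages the data. Suppose one learner succeeds on the state $\ket0$ and fails on $\ket1$, while a second succeeds on $\ket+$ and fails on $\ket-$. On the input $\ket+$ the second is perfect, yet trying the two in turn fails with probability $1/4$.

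In this note we show that universal learning survives, and we determine its price. Both the training and the validation samples may be quantum, and the tests of different predictors need not commute.
\begin{itemize}
\item Inequality \eqref{eq:intro} holds for quantum data, with slowdown $\tO(n^{1/4})$ (Theorem~\ref{thm:universal}).
\item With polylogarithmic slowdown, every scaling law $L_\infty+Cn^{-\alpha}$ with $\alpha<1/2$ is matched by $L_\infty+(C+o(1))n^{-\alpha}$ (Theorem~\ref{thm:scaling}).
\item The polynomial slowdown in the first result is inherent to black-box constructions. To guarantee the finite-sample form of \eqref{eq:intro} against just four learners takes $n^{0.2475-o(1)}$ calls to them (Theorem~\ref{thm:lower}). On classical data, four calls suffice.
\end{itemize}

\paragraph{Proof Overview.}
Consider the circuit $V$ that picks a learner in superposition, trains it, and counts its mistakes on a holdout set, all without measuring. Call the count its score. We want to find a low score, given one copy of the input. Asking ``can we reach score at most $t$?'' is a measurement, and the obvious measurements for different $t$ disturb one another.

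The first step is to make these measurements commute. For each output vector $z$ of score at most $t$, we take its preimage $V^\dagger z$ and attach a faint copy of $z$ in an orthogonal space. The resulting subspaces are nested in $t$, so we can binary search over $t$ exactly. The faint copies keep the subspaces well conditioned, which makes each measurement efficient. If the scores are finely spread out, then at the end of the search nearly all of the amplitude sits on the faint copies, and we can read off a predictor.

The second step is to show that this predictor has small true loss. A union bound does not apply, since the search has acted on the holdout set many times, with all predictors in superposition. We instead perturb the score by geometric noise and use a random prefix of the holdout set. By convexity of the matrix inverse, adding one holdout sample raises the expected outcome of the search by nearly the true loss of the current output, or more. These increments telescope.

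For the lower bound, we construct a family of sources, each learned perfectly by one of four learners. Their training sets have a linear combination that is almost blank. A procedure that almost never failed on these sources would, by linearity, succeed on blank data.

\paragraph{Limitations.}
Like the classical universal learner, ours starts to compete with a given program only at an enormous sample size. The selection procedure (Lemma~\ref{lem:main}) has no such delay, but it must run the learners coherently and in reverse. Predictors are classical strings. They may describe quantum circuits, but may not contain leftover quantum data. The lower bound concerns black-box procedures at a given sample size, and does not cover methods that inspect the code of the learners.

\paragraph{Remarks on No-Cloning.}
Our procedure does not produce the $K$ predictors that the learners would have produced. These are outcomes of incompatible measurements, and in general they cannot all be obtained. It produces one predictor, which need not be distributed like the output of any of the learners. Only its expected loss is guaranteed, and that is all universality requires.

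\paragraph{Related Works.}
The closest problem in quantum learning is to select the best of $K$ \emph{fixed} observables. \citet{BO} gave a threshold search algorithm with $\cO(\eps^{-2}\log^2K)$ copies, and \citet[Theorem A.2]{COPW} recently achieved the optimal regret $\sqrt{\ln K/(2m)}$ from $m$ copies. A learner followed by a test is an observable on $n+1$ samples, so their theorem selects among learners with $\cO(n\,\eps^{-2}\log K)$ samples. Training the learners separately takes $Kn$. We make the overhead additive. For learners that ignore their data, Lemma~\ref{lem:main} recovers their regret bound up to a constant.

Quantum OR lemmas \citep{HLM,brandao} and event finding \citep{WB} do work from one copy of a state. They guarantee a constant probability of success, whereas \eqref{eq:intro} requires preserving an expected loss to within about $n^{-1/2}$. Quantum minimum finding \citep{DH} assumes that the initial state can be prepared again. \citet{HHS} study universal inference for quantum sources described by Turing machines. Our sources are arbitrary, and it is the competitors that are computable.

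Several of our ingredients are borrowed. Adding small orthogonal components to subspaces is the \emph{tilting} of \citet{sen}, who used it to define a robust union of projectors. We apply it to a whole chain of subspaces, and use the added component to extract the output. Each measurement is implemented by phase estimation on two reflections, as in \citet{NWZ} and \citet{MNRS}. The noise comes from follow-the-perturbed-leader \citep{KV}, and the random prefix from online-to-batch conversion. One step of the lower bound is the hybrid argument of \citet{BBBV}.

\section{Formal Statements}

\subsection{Definitions}

A \emph{source} emits independent samples, each a register of qubits in an unknown state $\rho$. The register may be unbounded. Any circuit touches finitely many qubits, so all spaces below are finite-dimensional.

A \emph{predictor} is a bit string $f$. The task is specified by a \emph{test}: a circuit, controlled on $f$, that acts on one sample and some zero ancillas and writes a bit meaning ``pass'' or ``fail.'' Failure corresponds to an operator $0\preceq O_f\preceq I$ on the sample, and the loss is $\cL(f):=\Tr(O_f\rho)$. Examples include classifying labeled quantum states, learning from superposition examples, and describing a pure state with small infidelity to $\rho$. Ordinary classification is the case where everything is diagonal.

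A \emph{learner} on $n$ samples is a unitary $U$ that acts on the samples and on zero ancillas, and has a designated output register. Its \emph{expected loss} is $\E[\cL(f)]$, where $f$ is obtained by applying $U$ to $\rho^{\otimes n}$ and measuring that register. Given learners $U_1,\dots,U_K$ on the same registers, a \emph{call} is one use of $\sum_i\proj i\otimes U_i$ or its inverse, possibly controlled.

For the uniform statements, fix nondecreasing time-constructible bounds $T(n)\ge n$ on time and $b(n)\le T(n)$ on predictor length. We assume that $T$ pays for validation: the test circuit for predictors of length at most $b(n)$ can be printed in time $T(n)/n$. Run the $i$-th Turing machine on $1^n$ for $T(n)$ steps. If it prints a circuit for a learner with at most $b(n)$ output bits, using only the first $T(n)$ qubits of each register, call that learner $U_{i,n}$. Otherwise let $U_{i,n}$ be the identity. The \emph{learning curve} $G_i(n)$ is the expected loss of $U_{i,n}$. In runtimes, $\tO$ hides powers of $\log T(n)$.

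\subsection{Statements}

The selection procedure receives learners $U_1,\dots,U_K$ on $n$ samples, a holdout size $m$, a parameter $\delta\in(0,1]$, and a default predictor $f_0$. Set
\[
\lambda=\frac\delta K,\qquad
\eta=\sqrt{\frac{\ln K+5}{6m}},\qquad
B=\lceil 1/\lambda\rceil,\qquad
\theta=e^{-\eta/B},\qquad
j_0=\Big\lfloor\frac B\eta\ln\frac1\delta\Big\rfloor .
\]
We assume $\eta\le1$, since otherwise Lemma~\ref{lem:main} holds for any output. Let $J$ be the least power of two with $\theta^J\le\lambda\eta/(3m)$. The noise distribution is $\pi(j)\propto\theta^j$ on $\{0,\dots,J-1\}$.

Let $\cH$ be the space of $n$ training samples and $m$ holdout samples, and let $\cW$ be $\cH$ together with ancillas. For $0\le s\le m$, the \emph{scoring circuit} on $\cW$ does the following, without measuring.
\begin{enumerate}
\item Prepare $K^{-1/2}\sum_i\ket i$ and $\sum_j\sqrt{\pi(j)}\,\ket j$.
\item Apply $U_i$ to the training samples, and test its output on the first $s$ holdout samples.
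\item Write the integer $B\cdot(\text{number of failed tests})-j$ in a score register.
\end{enumerate}
Let $V:\cH\to\cW$ be the isometry given by this circuit on zero ancillas, and let $\Pi_t$ project onto score at most $t$. Define
\begin{equation}\label{eq:subspace}
\cS_t:=\big\{(V^\dagger z,\ \sqrt\lambda\,z)\ :\ z\in\ran\Pi_t\big\}\ \subseteq\ \cH\oplus\cW ,
\end{equation}
and let $P_t$ be the orthogonal projector onto $\cS_t$. Since $\cS_t\subseteq\cS_{t+1}$, these projectors commute.

\begin{algorithm}[ht]
\caption{Selection without copying}\label{alg:select}
\begin{algorithmic}[1]
\Require $n+2m$ samples, learners $U_1,\dots,U_K$, default predictor $f_0$, parameter $\delta$.
\Ensure Predictor $\hat f$.
\State Draw $s$ uniformly from $\{0,\dots,m-1\}$, and draw $\xi\sim\pi$.
\State Set $m$ samples aside and test $f_0$ on $s$ of them. Let $\tau\gets B\cdot(\text{number of failed tests})-\xi-j_0$.
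\State Place the other $n+m$ samples in the first summand of $\cH\oplus\cW$.
\State By binary search, measure the least $t$ for which $P_t$ accepts. Call it $\sigma$, with $\sigma=\infty$ if there is none.
\State Measure which summand the state is in. If it is $\cW$, measure the score and the predictor $f$.
\State Say that $f$ is \emph{found} if the summand is $\cW$ and the score equals $\sigma$.
\State \Return $f$ if it is found and $\sigma<\tau$, and $f_0$ otherwise.
\end{algorithmic}
\end{algorithm}

Both universal learners rest on the next lemma. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Selection Without Copying]\label{lem:main}
For every source, if the learners have expected losses $G_1,\dots,G_K$, then Algorithm~\ref{alg:select} satisfies
\begin{equation}\label{eq:main}
\E[\cL(\hat f)]\ \le\ \frac{\min_iG_i+\delta\,\cL(f_0)}{1+\delta}+5\sqrt{\frac{\ln K+5}{m}} .
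\end{equation}
The same bound holds for an explicit circuit that makes $\cO\big(\sqrt{K/\delta}\,\log^2(2Km/\delta)\big)$ calls. Per call, this circuit uses $\cO(m)$ tests or inverse tests, and a number of other gates that is linear in the number of ancillas of the scoring circuit, up to logarithmic factors.
\end{lemma}

\begin{remark}\label{rem:eps}
For $K\ge2$, take $\delta=\eps/2$ and any $f_0$. We then come within $\eps$ of the best learner using $n+\cO(\eps^{-2}\log K)$ samples and $\tO(\sqrt{K/\eps})$ calls. Neither bound depends on the dimension of the samples or on the number of possible predictors.
\end{remark}

Applied to an enumeration of machines, the lemma gives the counterparts of Nakkiran's two main statements.

\begin{theorem}[Universal Learner for Quantum Data]\label{thm:universal}
There is a uniform quantum learner with runtime $\tO(n^{1/4}\,T(n))$ whose learning curve satisfies, for every source and every $n\ge200$,
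\[
G^*(n)\ \le\ \min_{i\le\log n}G_i(\lfloor0.99n\rfloor)+\cO\Big(\sqrt{\tfrac{\log\log n}{n}}\Big).
\]
The implied constant is absolute.
\end{theorem}

\begin{theorem}[Scaling Laws at Polylogarithmic Cost]\label{thm:scaling}
There is a uniform quantum learner with runtime $\tO(T(n))$ whose learning curve $G^*$ has the following property on every source. Suppose that $G_k(n)\le L_\infty+Cn^{-\alpha}$ for some machine $k$ and all large $n$, where $L_\infty\ge0$, $C>0$ and $0<\alpha<1/2$. Then
\[
G^*(n)\ \le\ L_\infty+(C+o(1))\,n^{-\alpha}.
\]
\end{theorem}

With $q$ calls, the term $\delta$ in \eqref{eq:main} is $K/q^2$ up to logarithms. Classical holdout validation has no such term. For quantum data it is necessary, even when one of the learners is perfect.

\begin{theorem}[The Price of No-Cloning]\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $n$. Let $n\le N\le1.1n$, $K\ge4$ and $\sqrt K\le q\le n$, and put $\gamma=K/q^2$. There is a binary classification task with this property. Consider any procedure that receives $N$ samples, accesses the learners through at most $q$ calls, and is otherwise unrestricted. Then there are $K$ learners on $n$ samples, and a source on which one of them has loss zero, such that the procedure has expected loss at least
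\[
c\,\Big(\frac{\gamma}{\ln(2/\gamma)}\Big)^{N/n}.
\]
\end{theorem}

\begin{remark}
Fix $K\ge4$ and a small $\eps$, and let $n$ be large. In Remark~\ref{rem:eps} the ratio $N/n$ then tends to $1$, so the number of calls is optimal up to logarithms. For the split $n=0.99N$, an additive error of $\tO(N^{-1/2})$ forces $q\ge N^{0.99/4-o(1)}$. Theorem~\ref{thm:universal} uses $\tO(N^{1/4})$ calls.
\end{remark}

\section{Conclusions}

Universal learning does not depend on the ability to copy data. A single quantum training set can serve many competing learners, and the holdout set need only be a constant factor larger than in the classical case. The cost is in computation: to come within $\eps$ of the best learner, one must run the learners forwards and backwards about $\eps^{-1/2}$ times. For power laws, a rough preliminary predictor reduces this cost to a polylogarithm. Our validation step relies on predictors being classical strings. \emph{Is there a universal learner when the predictor, too, is used up by testing it?}

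\appendix

\section{Proofs}\label{app:proofs}

We use two well-known properties of the matrix inverse.

\begin{fact}\label{fact:inverse}
(a) For positive definite $X$ and $Y$,
\[
Y^{-1}-X^{-1}=X^{-1}(X-Y)X^{-1}+X^{-1}(X-Y)Y^{-1}(X-Y)X^{-1}.
\]
The last term is positive semidefinite. In particular, $Y\preceq X$ implies $X^{-1}\preceq Y^{-1}$.

(b) If $A_l\succeq0$, $\sum_lA_l=I$ and $x_l>0$, then $(\sum_lx_lA_l)^{-1}\preceq\sum_lx_l^{-1}A_l$.
\end{fact}

\begin{proof}
For (a), substitute $Y^{-1}=X^{-1}+Y^{-1}(X-Y)X^{-1}$ into the right side of $Y^{-1}-X^{-1}=X^{-1}(X-Y)Y^{-1}$. For (b), take a Schur complement in $\sum_l\left(\begin{smallmatrix}x_l&1\\1&1/x_l\end{smallmatrix}\right)\otimes A_l\succeq0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

Write $\avg X:=\Tr(X\rho^{\otimes(n+m)})$. Extend $\pi$ by zero to all of $\Z$, and let $w(j):=\sum_{u\ge j}\pi(u)$. We have $\theta^J\le\min(\delta,1/3)$ and $\theta^B\ge1/e$, so $J>B$. For $0\le j<J$ we have $\pi(j)=(1-\theta)\theta^j/(1-\theta^J)$ and $w(j)=(\theta^j-\theta^J)/(1-\theta^J)$. Hence
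\begin{equation}\label{eq:noise}
\pi(j)\le\frac{2\eta}B\le2\eta\lambda\quad(j\in\Z),
\qquad\qquad
\theta^j-\delta\le w(j)\le\theta^j\quad(j\ge0).
\end{equation}

Fix $s\in\{0,\dots,m\}$. Consider an ordinary run of learner $i$, followed by $s$ tests. Let $A_{i,f,l}$ be the POVM element on $\cH$ for the event that the predictor is $f$ and exactly $l$ tests fail. Put $A_{f,l}=\frac1K\sum_iA_{i,f,l}$, so that $\sum_{f,l}A_{f,l}=I$, and define
\[
D_{t,f}:=\sum_l\pi(Bl-t)A_{f,l},\qquad
D_t:=\sum_fD_{t,f},\qquad
F_t:=\sum_{u\le t}D_u,\qquad
R_t:=(\lambda+F_t)^{-1}.
\]
If $\Pi_{t,f}$ projects onto score exactly $t$ and predictor $f$, then $D_{t,f}=V^\dagger\Pi_{t,f}V$. Likewise $F_t=V^\dagger\Pi_tV$. We add a superscript $(s)$ to these operators when needed. We write $\sigma_s$ and $\tau_s$ for the values of $\sigma$ and $\tau$ when the algorithm is run with the given $s$. They are independent, because they come from disjoint samples.

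\paragraph{Step 1: The distribution of the output.}
For $\psi\in\cH$ we claim that
\begin{equation}\label{eq:projection}
P_t(\psi,0)=\big(F_tR_t\psi,\ \sqrt\lambda\,\Pi_tVR_t\psi\big).
\end{equation}
The right side lies in $\cS_t$: take $z=\Pi_tVR_t\psi$ in \eqref{eq:subspace}. Subtracting it from $(\psi,0)$ leaves $(\lambda R_t\psi,-\sqrt\lambda\,\Pi_tVR_t\psi)$. For $z\in\ran\Pi_t$, the inner product of $(V^\dagger z,\sqrt\lambda z)$ with this remainder is $\lambda\avg{z,VR_t\psi}-\lambda\avg{z,VR_t\psi}=0$. This proves \eqref{eq:projection}.

Since the $P_t$ are nested, the binary search performs the projective measurement with projectors $P_t-P_{t-1}$, and one further projector for the outcome $\infty$. By \eqref{eq:projection} and linearity in the input state,
\begin{equation}\label{eq:tail}
\Pr[\sigma_s>t]=\lambda\avg{R_t}\qquad(t\in\Z).
\end{equation}
The second component of $P_{t-1}(\psi,0)$ has score at most $t-1$. So applying $\Pi_{t,f}$ to the second component of $(P_t-P_{t-1})(\psi,0)$ gives $\sqrt\lambda\,\Pi_{t,f}VR_t\psi$. Therefore
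\begin{equation}\label{eq:found}
p_s(t,f):=\Pr[\sigma_s=t\text{ and $f$ is found}]=\lambda\avg{R_tD_{t,f}R_t}.
\end{equation}
By \eqref{eq:tail} and Fact~\ref{fact:inverse}(a),
\[
\Pr[\sigma_s=t]=\lambda\avg{R_{t-1}-R_t}=\sum_fp_s(t,f)+\lambda\avg{R_tD_tR_{t-1}D_tR_t}.
\]
By \eqref{eq:noise} we have $D_t\preceq2\eta\lambda I$, so $D_tR_{t-1}D_t\preceq D_t^2/\lambda\preceq2\eta D_t$. The last term is thus at most $2\eta\sum_fp_s(t,f)$. Summing over $t$ gives
\begin{equation}\label{eq:notfound}
\Pr[\sigma_s<\infty\text{ and no predictor is found}]\le2\eta .
\end{equation}

\paragraph{Step 2: Adding one holdout sample.}
Define the potential $\Phi_s:=\E[\min(\sigma_s,\tau_s)]$, and let $\hat f_s$ be the output for the given $s$. We show that for $s<m$,
\begin{equation}\label{eq:step}
\E[\cL(\hat f_s)]\le\frac{\Phi_{s+1}-\Phi_s}{B}+6\eta .
\end{equation}
Put $a_s(t)=\Pr[\sigma_s>t]$ and $b_s(t)=\Pr[\tau_s>t]$. The minimum is a bounded integer random variable, so
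\begin{equation}\label{eq:split}
\Phi_{s+1}-\Phi_s
=\underbrace{\sum_t\big(a_{s+1}(t)-a_s(t)\big)\,b_{s+1}(t)}_{\Sigma_1}
+\underbrace{\sum_ta_s(t)\,\big(b_{s+1}(t)-b_s(t)\big)}_{\Sigma_2}.
\end{equation}

The operators with superscript $(s)$ act trivially on holdout sample $s+1$. Testing on that sample pushes the score past $t$ exactly when the score was in $(t-B,t]$ and the test fails. Hence
\[
F_t^{(s)}-F_t^{(s+1)}=\sum_f\sum_{u=0}^{B-1}D^{(s)}_{t-u,f}\otimes O_f ,
\]
where $O_f$ acts on sample $s+1$. Apply \eqref{eq:tail} and Fact~\ref{fact:inverse}(a), with $X=\lambda+F_t^{(s)}$ and $Y=\lambda+F_t^{(s+1)}$. The input is a product state, so the factor $O_f$ contributes $\Tr(O_f\rho)=\cL(f)$. Omitting the superscript $(s)$, we get
\begin{equation}\label{eq:convex}
a_{s+1}(t)-a_s(t)\ \ge\ \lambda\sum_{f,l}\cL(f)\,\avg{R_tA_{f,l}R_t}\sum_{u=0}^{B-1}\pi(Bl-t+u)\ \ge\ 0 .
\end{equation}
For every integer $j$, the geometric form of $\pi$ gives
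\[
\sum_{u=0}^{B-1}\pi(j+u)\ \ge\ Be^{-\eta}\pi(j)-B\,\pi(j)\,\mathbf 1\{j>J-B\}.
\]
Also $\lambda\sum_f\avg{R_tA_{f,l}R_t}\le\lambda\|R_t\|^2\le1/\lambda$ for each $l$. Substituting into \eqref{eq:convex} and using \eqref{eq:found},
\[
a_{s+1}(t)-a_s(t)\ \ge\ Be^{-\eta}\sum_f\cL(f)\,p_s(t,f)-\frac B\lambda\sum_{l=0}^s\pi(Bl-t)\,\mathbf 1\{Bl-t>J-B\}.
\]
Summed over $t$, the subtracted terms are at most $(Bm/\lambda)\,\theta^{J-B}\le(Bm/\lambda)\,e\,\theta^J\le B\eta$. Since $a_{s+1}\ge a_s$ and $b_{s+1}\ge b_s$, replacing $b_{s+1}$ by $b_s$ can only decrease $\Sigma_1$. It follows that
\[
\Sigma_1\ \ge\ Be^{-\eta}\,\E\big[\cL(\hat f_s);\ \text{found},\ \sigma_s<\tau_s\big]-B\eta
\ \ge\ B\,\E\big[\cL(\hat f_s);\ \text{found},\ \sigma_s<\tau_s\big]-2B\eta .
\]

Next, $\Sigma_2=\E[\min(\sigma_s,\tau_{s+1})-\min(\sigma_s,\tau_s)]$. We can obtain $\tau_{s+1}$ from $\tau_s$ by independently adding $B$ with probability $\cL(f_0)$. Thus
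\[
\Sigma_2\ \ge\ B\,\cL(f_0)\Pr[\sigma_s\ge\tau_s+B]\ =\ B\,\E\big[\cL(\hat f_s);\ \sigma_s\ge\tau_s+B\big].
\]
These two bounds account for all but two events. The first is that $\sigma_s<\tau_s$ and nothing is found, which has probability at most $2\eta$ by \eqref{eq:notfound}. The second is $\tau_s\le\sigma_s<\tau_s+B$. Given everything except $\xi$, this confines $\xi$ to $B$ values, so it has probability at most $2\eta$ by \eqref{eq:noise}. As losses are at most $1$, \eqref{eq:step} follows.

\paragraph{Step 3: The initial potential.}
For $s=0$ we have $F_{-j}=w(j)I$. By \eqref{eq:tail} and \eqref{eq:noise}, $\Pr[\sigma_0\le-j]\le\theta^j/\lambda$ for $j\ge0$. Since $\theta^{j_0+1}\le\delta$, every integer $x\ge1$ satisfies
\[
\Pr[\min(\sigma_0,\tau_0)\le-j_0-x]\le K\theta^{x-1}+\theta^x\le2K\theta^{x-1}.
\]
Summing over $x$ and comparing with an integral,
\begin{equation}\label{eq:initial}
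\Phi_0\ \ge\ -j_0-1-\int_0^\infty\min(1,2Ke^{-\eta y/B})\,dy\ \ge\ -j_0-\frac B\eta\,(\ln 2K+2).
\end{equation}

\paragraph{Step 4: The final potential.}
Take $s=m$, fix a learner $i$, and put $A_l=\sum_fA_{i,f,l}$. Discarding the other learners gives $F_t\succeq\frac1K\sum_lw(Bl-t)A_l$. By \eqref{eq:tail} and both parts of Fact~\ref{fact:inverse},
\begin{equation}\label{eq:dominate}
\Pr[\sigma_m>t]\ \le\ \sum_l\avg{A_l}\,\frac{\delta}{\delta+w(Bl-t)} .
\end{equation}
Let $X$ have law $\Pr[X=l]=\avg{A_l}$. It counts the failures in an ordinary run, so $\E[X]=mG_i$. Let $\zeta\in\{-\infty,0,1,2,\dots\}$ satisfy $\Pr[\zeta\ge j]=w(j)/(\delta+w(j))$ for all $j\in\Z$, so that $\Pr[\zeta=-\infty]=\delta/(1+\delta)$. Take $X$, $\zeta$ and $\tau_m$ independent. Then \eqref{eq:dominate} says that $\sigma_m$ is stochastically dominated by $BX-\zeta$.

Bound $\min(BX-\zeta,\tau_m)$ by its first argument when $\zeta\ge0$, and by its second otherwise. Since $\E[\tau_m]\le Bm\,\cL(f_0)$,
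\[
\Phi_m\ \le\ Bm\,\frac{G_i+\delta\cL(f_0)}{1+\delta}-\sum_{j\ge1}\frac{w(j)}{\delta+w(j)} .
\]
By \eqref{eq:noise} we have $\delta+w(j)\ge\theta^j$. Also $\theta^{j_0}\ge\delta$. So the last sum is at least
\[
\sum_{j=1}^{j_0}\big(1-\delta\theta^{-j}\big)\ \ge\ j_0-\frac1{1-\theta}\ \ge\ j_0-\frac{2B}\eta .
\]
Now average \eqref{eq:step} over $s$ and use \eqref{eq:initial}. The terms $j_0$ cancel, and we obtain
\begin{equation}\label{eq:ideal}
\E[\cL(\hat f)]-\frac{G_i+\delta\cL(f_0)}{1+\delta}\ \le\ \frac{\ln2K+4}{\eta m}+6\eta\ \le\ 2\sqrt6\,\sqrt{\frac{\ln K+5}{m}} .
\end{equation}
As $2\sqrt6<4.9$, this proves \eqref{eq:main} with at least $0.2/\sqrt m$ to spare.

\paragraph{Step 5: Implementation.}
Let $\widehat U$ be the scoring circuit. It makes one call and at most $m$ tests. Its noise register is a product state over the bits of $j$, because $J$ is a power of two. Store $(\psi,z)\in\cH\oplus\cW$ as $\ket0\otimes\psi\otimes\ket{0\cdots0}+\ket1\otimes z$ in $\mathbb C^2\otimes\cW$, and let $Q$ project onto these vectors. Reflecting about $Q$ only requires checking the first qubit and the ancillas.

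Let $Y$ rotate the first qubit by $\ket0\mapsto(\ket0+\sqrt\lambda\ket1)/\sqrt{1+\lambda}$, and then apply $\widehat U^\dagger$ if that qubit is $0$. Put $Q_t=Y(\proj0\otimes\Pi_t)Y^\dagger$. Reflecting about $Q_t$ takes two calls. For $z\in\ran\Pi_t$,
\[
QY(\ket0\otimes z)=(V^\dagger z,\sqrt\lambda z)/\sqrt{1+\lambda}.
\]
Hence $QQ_t$ has range $\cS_t$, and its nonzero singular values are at least $\sqrt{\lambda/2}$.

Consider $W=(2Q-I)(I-2Q_t)$. A vector in $\ran Q$ that is orthogonal to $\cS_t$ is annihilated by $Q_t$, so $W$ fixes it. By Jordan's lemma on pairs of projectors, a left singular vector of $QQ_t$ with singular value $\varsigma>0$ is a combination of eigenvectors of $W$ with eigenvalues $e^{\pm\mathrm i\varphi}$, where $\sin(\varphi/2)=\varsigma$. So on $\ran Q$, measuring $P_t$ amounts to distinguishing phase $0$ from phases with $|\sin(\varphi/2)|\ge\sqrt{\lambda/2}$.

Let $d$ be the least power of two with $d\ge2\sqrt{2/\lambda}$. Phase estimation with the powers $W^0,\dots,W^{d-1}$ returns zero with amplitude $d^{-1}\sum_{x<d}e^{\mathrm ix\varphi}$. This equals $1$ in the first case. In the second, its modulus is at most $1/(d|\sin(\varphi/2)|)\le1/2$. Run $r$ estimations coherently, flip an answer qubit unless all of them return zero, and undo the estimations. On $\ran Q$, this is within $2^{1-r}$ in operator norm of the exact coherent measurement of $P_t$.

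The scores lie in an interval of length $Bm+J$, which is polynomial in $2Km/\delta$. So the search makes $\cO(\log(2Km/\delta))$ measurements. The exact measurements preserve $\ran Q$, and therefore the errors add. Taking $r=\cO(\log(2Km/\delta))$ makes their total at most $0.1/\sqrt m$. By the Solovay--Kitaev theorem, compiling into a fixed gate set with a further error of $0.1/\sqrt m$ costs a polylogarithmic factor in gates. The expected loss changes by at most the total error, which fits within the room left in \eqref{eq:ideal}. The number of calls is $\cO(dr\log(2Km/\delta))$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}

Apply Lemma~\ref{lem:main} to the first $K=\lceil\log n\rceil$ machines with training size $\lfloor0.99n\rfloor$. Take $m=\lfloor0.005n\rfloor$, $\delta=n^{-1/2}$, and any fixed $f_0$. Then \eqref{eq:main} gives the stated bound. One call, together with its tests and other gates, costs $\tO(K\,T(n))$, and there are $\tO(n^{1/4})$ calls. \qed

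\subsection{Proof of Theorem~\ref{thm:scaling}}

The idea is that a large $\delta$ does little harm when $f_0$ is already fairly good. Let $K=\lceil\log n\rceil$ and $m=\lfloor n/K^2\rfloor$, and let $n$ be large enough that $K\ge k$.

First train each of the first $K$ machines on its own $m$ samples, and test its predictor on $m$ further samples of its own. Let $f_0$ be the predictor with the fewest failures. Its loss exceeds that of machine $k$'s predictor by at most twice the largest estimation error. By Hoeffding's lemma and the sub-Gaussian maximal inequality,
\[
\E[\cL(f_0)]\le G_k(m)+\sqrt{2\ln(2K)/m}.
\]
Now apply Lemma~\ref{lem:main} to the remaining samples, which are independent of $f_0$. Use holdout size $m$, parameter $\delta=K^{-2}$, and training size $n'=n-2Km-2m=(1-o(1))n$. For large $n$,
\[
G^*(n)\ \le\ \frac{G_k(n')+\delta\,G_k(m)}{1+\delta}+\cO\Big(\sqrt{\tfrac{\log K}{m}}\Big)
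\ \le\ L_\infty+C(n')^{-\alpha}+CK^{-2}m^{-\alpha}+\cO\Big(K\sqrt{\tfrac{\log K}{n}}\Big).
\]
The third term is $\cO(K^{2\alpha-2}n^{-\alpha})=o(n^{-\alpha})$. The fourth is $o(n^{-\alpha})$ because $\alpha<1/2$. The number of calls is polylogarithmic in $n$, so the runtime is $\tO(T(n))$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k$ be the least integer $k\ge4$ with
\[
\nu:=3\sqrt k\,e^{-k}\le\gamma/1600 .
\]
Since $\gamma\le1$, we have $k>4$ and $k=\cO(\ln(2/\gamma))=\cO(\ln n)$. Minimality of $k$ gives
\begin{equation}\label{eq:k}
e^{-k}\ge c'\gamma/\ln(2/\gamma)
\end{equation}
for an absolute constant $c'>0$. Put $p=k/n$. For large $n$ we have $k^2\le n$ and $p\le0.05$.

\paragraph{Step 1: The construction.}
A sample consists of a point $x\in[10N]$, a label $y\in\{0,1\}$, and a quantum \emph{token} with basis $\ket0,\ket1,\dots,\ket\Lambda$, where $\Lambda=\lceil1/\nu\rceil$. A predictor is a table $f\in\{0,1\}^{10N}$, and the test fails when $f(x)\ne y$.

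Fix $\lfloor K/4\rfloor\ge K/8$ disjoint groups of four indices in $[K]$. A \emph{secret} consists of a table $h$, a value $a\in[\Lambda]$, and one of these groups, $g=(g_0,g_1,g_2,g_3)$. Each secret determines $4k$ sources, indexed by $j\in\Z_{4k}$. In source $j$, the point $x$ is uniform, $y=h(x)$, and the token is
\[
\phi_j=\sqrt{1-p}\,\ket0+\omega^j\sqrt p\,\ket a ,
\]
where $\omega$ is a fixed primitive $4k$-th root of unity.

For $u\in\{0,1,2,3\}$, let $\Gamma_{a,u}$ project onto the span of $\{\phi_j^{\otimes n}:j\equiv u\bmod4\}$. On the range of $\Gamma_{a,u}$, learner $g_u$ adds $h$ bitwise to its output register. On the orthogonal complement it does nothing. All other learners are the identity. Thus the learners depend on the secret but not on $j$, and learner $g_{j\bmod4}$ has loss zero on source $j$.

\paragraph{Step 2: The learners are hard to trigger without knowing $a$.}
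Fix $u$. For $b\in\Z_k$, let $\chi_{a,b}$ be the component of $\phi_u^{\otimes n}$ in which the number of tokens equal to $a$ is congruent to $b$ modulo $k$. Then $\phi_{u+4l}^{\otimes n}=\sum_b\omega^{4lb}\chi_{a,b}$. By Fourier inversion, the vectors $\chi_{a,b}$ for $b\in\Z_k$ are an orthogonal basis of $\ran\Gamma_{a,u}$.

Vectors with different values of $a$ overlap only in $\ket0^{\otimes n}$. So for $a\ne a'$, the inner product $\avg{\chi_{a,b},\chi_{a',b'}}$ is $(1-p)^n\le e^{-k}$ if $b=b'=0$, and zero otherwise. Moreover,
\[
\|\chi_{a,0}\|^2\ \ge\ \binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\ \ge\ \frac1{\sqrt{8k}},
\]
where the second inequality is the standard binomial estimate \citep[Chapter 10, Lemma 7]{MS}. Each row of the Gram matrix of the normalized $\chi_{a,b}$ therefore has absolute sum at most $1+\Lambda\nu$. This matrix has the same norm as $\sum_a\Gamma_{a,u}$, so $\|\E_a\Gamma_{a,u}\|\le2\nu$.

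A call commutes with the projector $\Gamma:=\sum_u\proj{g_u}\otimes\Gamma_{a,u}$ and is the identity on its kernel. For uniform $a$ and $g$,
\begin{equation}\label{eq:trigger}
\|\E_{a,g}\,\Gamma\|\le16\nu/K .
\end{equation}

\paragraph{Step 3: The procedure fails on blank tokens.}
By deferring measurements, assume that the procedure is unitary up to its final measurement. Draw the secret uniformly. Give the procedure $N$ correctly labeled uniform points, with the tokens in the state $\Omega=\ket0^{\otimes N}$.

First replace every call by the identity. The output then depends on $h$ only through at most $N$ of its $10N$ entries, so its expected loss is at least $0.45$. Condition on $h$ and the points, and let $\psi_1,\dots,\psi_q$ be the states just before the calls in this run. They do not depend on $(a,g)$. Restoring the true calls one at a time moves the final state by at most $2\sum_r\|\Gamma\psi_r\|$. By Jensen's inequality and \eqref{eq:trigger}, the expectation of this distance is at most
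\[
2q\sqrt{16\nu/K}=8\sqrt{\nu/\gamma}\le0.2 .
\]
The trace distance between pure states is at most their Euclidean distance. So with the true calls, the expected loss is at least $1/4$. Fix a secret for which this holds.

\paragraph{Step 4: Linearity.}
With the secret fixed and the labeled points averaged out, the expected loss of the procedure on a token state $\Psi$ equals $\|E^{1/2}\Psi\|^2$ for some operator $0\preceq E\preceq I$. Step 3 says that $\|E^{1/2}\Omega\|\ge1/2$.

Averaging over $j$ keeps only the terms in which the number of tokens equal to $a$ is a multiple of $4k$. Thus
\[
\frac1{4k}\sum_{j\in\Z_{4k}}\phi_j^{\otimes N}=(1-p)^{N/2}\,(\Omega+v),
\]
where, using $\binom Nr\le(eN/r)^r$, $Np\le1.1k$ and $p\le0.05$,
\[
\|v\|^2=\sum_{l\ge1}\binom N{4kl}\Big(\frac p{1-p}\Big)^{4kl}
\le\sum_{l\ge1}\Big(\frac{1.1\,e}{4\cdot0.95}\Big)^{4kl}
\le\sum_{l\ge1}0.8^{16l}\le\frac1{16}.
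\]
Hence $\|E^{1/2}(\Omega+v)\|\ge1/4$. By the triangle inequality, some $j$ has $\|E^{1/2}\phi_j^{\otimes N}\|\ge(1-p)^{N/2}/4$. On that source, the expected loss of the procedure is at least
\[
\frac{(1-p)^N}{16}\ \ge\ \frac{e^{-Np-Np^2}}{16}\ \ge\ \frac{(e^{-k})^{N/n}}{16e^2}.
\]
Together with \eqref{eq:k}, this proves the theorem. \qed

\end{document}
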